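# Minimax Regret Below $\sqrt T$ in Robust Online Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Appel and Kosoy bound the regret of decision making with *robust* models, which assign a convex set of distributions to each action. Their upper bound never drops below $\sqrt T$. We study how far below $\sqrt T$ the minimax regret can lie when actions, observations and models are finite in number. If the sets are polytopes, the regret is either $\Theta(\sqrt T)$ or $O(T^{1/4}\ln^{3/4}T)$, and four models suffice to produce $\Theta(T^{1/k})$ for every integer $k\ge4$. For general convex sets satisfying a nondegeneracy condition, we give a complete classification: the regret is zero, bounded, or of one of the orders $\sqrt T,\ \ln T,\ \sqrt{\ln T},\ \ln\ln T,\ \sqrt{\ln\ln T},\dots$, and all of these occur. With neither assumption, every nondecreasing subadditive rate up to $\sqrt T$ occurs. All our examples have the same decision-estimation coefficient up to constants.

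## 1 Introduction

In several theories of sequential decision making, a finite problem can have only a few regret rates.

- In finite partial monitoring, the minimax rates are $0$, $\sqrt T$, $T^{2/3}$ and $T$ [5, 14].
- In stochastic bandits with finitely many hypotheses, an identifiability condition separates bounded from logarithmic regret [2, 13].

Appel and Kosoy [3] generalize the second setting. A hypothesis only confines the outcome distribution of each action to a convex set, from which nature chooses adaptively. Extending [7], they bound the regret by a *fuzzy decision-estimation coefficient* (DEC) plus the optimism of an online estimator. Their optimism bound has order $\sqrt T$, even for two hypotheses. We ask when $\sqrt T$ can be improved for a finite problem, and by how much.

Three lines of earlier work are relevant.

The first concerns robust models. Chen and Rakhlin [6] develop a DEC theory for constrained adversaries. Later papers obtain $\sqrt T$ regret efficiently for a class of robust linear bandits [11], and against the Nash value in uninformed Markov games [15]. Ito et al. [9] prove gap-dependent logarithmic bounds for maximin regret in matrix games. These papers do not classify minimax rates below $\sqrt T$.

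The second concerns structured stochastic bandits. Lattimore and Munos [13] give conditions for bounded regret. Jun and Zhang [10] give a class in which an uninformative arm must be pulled $\Omega(\ln\ln T)$ times. This is the closest precedent we know for our iterated logarithms.

The third concerns repeated games with incomplete information [4]. Our problem is such a game, with nature as the informed player. Zamir [19] found cumulative error terms of orders $\sqrt T$, $\ln T$ and $1$. Sandomirskiy [17] gave conditions separating bounded values from values of order $\sqrt T$. In those results the players observe each other's moves. Here the learner sees only a sample from nature's move.

The following examples show what imprecision changes.

**Example 1.** There are two Bernoulli arms. One has mean $1/2$, and nature chooses the mean of the other from $[1/4,1/2]$. There are only two hypotheses, but the minimax regret is $\Theta(\sqrt T)$.

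**Example 2.** There are three Bernoulli arms and three hypotheses, which allow the means below. The minimax regret is $\Theta(\ln\ln T)$.

| | arm 0 | arm 1 | arm 2 |
|---|---|---|---|
| $N_0$ | $[1/4,1/2]$ | $1/4$ | $3/4$ |
| $N_1$ | $1/2$ | $[1/4,1/2]$ | $1/2$ |
| $N_2$ | $1/2$ | $1/2$ | $1/4$ |

Section 2 identifies all rates that finite problems can have, and shows that the order of the DEC does not distinguish them. Section 3 treats polytopes. It gives an exact criterion for $\sqrt T$ regret and proves that the next exponent is $1/4$. Section 4 determines the rate of every nondegenerate finite problem up to a constant factor.

Our upper bounds use the minimax theorem, so they do not supply efficient algorithms. We also do not determine which exponents in $(0,1/4)$, other than unit fractions, occur for polytopes.

### 1.1 Notation and General Framework

A *finite problem* consists of finite sets $\mathcal A$ of actions and $\mathcal O$ of observations, a known reward $r:\mathcal A\times\mathcal O\to[0,1]$, and a finite class $\mathcal H$ of models. A model $M$ assigns a nonempty closed convex set $M(a)\subseteq\Delta\mathcal O$ to each action. We write $\operatorname{supp}M(a)$ for the union of the supports of its elements. Let
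$$r_a(\mu)=\mathbb E_{o\sim\mu}[r(a,o)],\qquad f^M(a)=\min_{\mu\in M(a)}r_a(\mu),\qquad v_M=\max_a f^M(a).$$
We call $v_M$ the *value* of $M$. An action is *optimal* for $M$ if $f^M(a)=v_M$, and *suboptimal* otherwise. For $G\subseteq\mathcal H$, let $v(G)=\min_{N\in G}v_N$.

An environment $\theta$ maps the history and the current action $a$ to a distribution on $\mathcal O$. We write $\theta\models M$ if this distribution always lies in $M(a)$. The minimax regret is
$$R(T)=\min_\pi\ \max_{M\in\mathcal H,\ \theta\models M}\ \mathbb E\Big[\sum_{t=1}^T\big(v_M-r(a_t,o_t)\big)\Big],$$
where the algorithm $\pi$ may be randomized and may depend on $T$. Constants, including $c$, $C$ and those in asymptotic notation, may depend on the problem but not on $T$.

The Hellinger distance is given by $D_H^2(\mu,\nu)=\frac12\sum_o(\sqrt{\mu(o)}-\sqrt{\nu(o)})^2$. For sets, $D_H(\Psi\to\Phi)=\max_{\mu\in\Psi}\min_{\nu\in\Phi}D_H(\mu,\nu)$. The iterated logarithms are
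$$L_0=T,\qquad L_{k+1}=\max(1,\ln L_k).$$

## 2 Limits of the Decision-Estimation Coefficient

We start with the restrictions that every finite problem obeys.

**Proposition 1.** *The function $R$ is nonnegative, nondecreasing, subadditive and $O(\sqrt T)$. If some action is optimal for all models, then $R\equiv0$. Otherwise $R(1)>0$.*

Up to constants, there are no other restrictions.

**Theorem 1.** *Let $\psi:\mathbb N^{>0}\to(0,\infty)$ be nondecreasing, subadditive and $O(\sqrt T)$. Some problem with two actions, two models and three observations has $R(T)=\Theta(\psi(T))$.*

The fuzzy DEC of [3] is
$$\mathrm{dec}^f_\varepsilon(\mathcal H)=\sup_{\overline M}\min_{p\in\Delta\mathcal A}\max_{\xi}\Big\{\mathbb E_{M,a\sim\xi,p}\big[v_M-f^{\overline M}(a)\big]\ :\ \mathbb E_{M,a\sim\xi,p}\big[D_H^2(\overline M(a)\to M(a))\big]\le\varepsilon^2\Big\}.$$
Here $\overline M$ ranges over all models, and $\xi$ over sub-probability distributions on $\mathcal H$.

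**Proposition 2.** *Suppose that some $M\in\mathcal H$ allows, for every action, a distribution under which the reward has positive variance and mean at most $v_M$. Then $\mathrm{dec}^f_\varepsilon(\mathcal H)=\Theta(\varepsilon)$ as $\varepsilon\to0$.*

Every example in this paper satisfies this assumption. Thus the order of the fuzzy DEC cannot locate the regret within the range from $1$ to $\sqrt T$. The next two sections give criteria that do better, under two different assumptions on the models.

## 3 Polytopal Models

A problem is *polytopal* if every $M(a)$ is a polytope.

### 3.1 A Gap Below the Square Root

For nonempty $G\subseteq\mathcal H$, let
$$X_G(a)=\Big\{x\in\bigcap_{N\in G}N(a)\ :\ r_a(x)\le v(G)\Big\}.$$
By answering $a$ from this set, nature conceals which member of $G$ is true and pays no more than it must. Call $G$ *confusable* if $X_G(a)$ is nonempty for every $a$. All members of a confusable set have value $v(G)$.

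**Definition 1 (Matched Tuple).** Let $G$ be confusable, and let $F_a$ be the union of the supports of the elements of $X_G(a)$. A tuple $(\nu_N)_{N\in G}$ with $\nu_N\in N(a)$ is *matched* if $\nu_N(o)$ does not depend on $N$ for any $o\notin F_a$.

A perturbation of size $\varepsilon$ reveals information of order $\varepsilon^2$ on outcomes that already have constant probability. On a new outcome it reveals information of order $\varepsilon$, unless all models produce that outcome equally often. Matched tuples describe the perturbations that reveal only $O(\varepsilon^2)$.

**Theorem 2.** *Consider a polytopal problem. Suppose that there are a confusable $G$ and $w\in\Delta G$ such that every action $a$ has a matched tuple with*
$$\sum_{N\in G}w(N)\,r_a(\nu_N)<v(G).$$
*Then $R(T)=\Theta(\sqrt T)$. If there are no such $G$ and $w$, then $R(T)=O(T^{1/4}\ln^{3/4}T)$.*

### 3.2 Unit Fractions

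The exponent $1/4$ is attained, and infinitely many further exponents lie below it.

**Theorem 3.** *For every integer $k\ge4$, some polytopal problem with four actions, four models and $O(\log k)$ observations has $R(T)=\Theta(T^{1/k})$.*

Together with Example 1 and Theorem 2, this gives the following.

**Corollary 1.** *For an integer $k\ge2$, there is a polytopal problem with $R(T)=\Theta(T^{1/k})$ if and only if $k\ne3$.*

To see the idea, let $n$ be the regret nature aims for. A pair of outcomes that occurs $n^{2e}$ times can hide an imbalance of $n^e$. If the imbalance in each pair is tied to the frequency of the preceding pair, the exponent doubles along a chain. Repeated square roots arise in a similar way in Sturm's error bounds for semidefinite systems [18].

We add a side bet on a hidden sign. The bet lets the learner recover its losses unless nature keeps the posterior of that sign within about $1/n$ of uniform. Hiding an imbalance that depends on this sign then takes $n^{2e+1}$ occurrences. The two maps $e\mapsto2e$ and $e\mapsto2e+1$ generate the binary expansion of $k$.

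## 4 Regular Models

The constructions above use outcomes of vanishing probability. We now exclude this degeneracy and allow arbitrary convex sets.

**Definition 2 (Regular Model).** A model $M$ is *regular* if the following holds for every suboptimal action $a$. For each $\mu\in M(a)$ with $r_a(\mu)=v_M$, there is $\nu\in M(a)$ with $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$ and $r_a(\nu)<v_M$.

A model is regular if, for each $a$, all elements of $M(a)$ have the same support. This covers single-valued models and models with full support. Every Bernoulli bandit model with $v_M<1$ is also regular.

**Definition 3 (Deceptive Flag).** A *flag of depth $k$* is a sequence $\mathcal H\supseteq G_0\supseteq\dots\supseteq G_k\ne\varnothing$. Put
$$X_j(a)=\Big\{x\in\bigcap_{N\in G_j}N(a)\ :\ r_a(x)\le v(G_0),\quad \operatorname{supp}x\subseteq\bigcap_{N\in G_0}\operatorname{supp}N(a)\Big\}.$$
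The *level* $\ell(a)$ is the least $j$ with $X_j(a)\neq\varnothing$, or $\infty$ if there is none. The flag is *deceptive* if every action $a$ has finite level and is suboptimal for some model in $G_{\ell(a)}$.

Against a deceptive flag, $n$ plays of a level-$j$ action risk an undetected loss of order $\sqrt n$ under some model in $G_j$. Ruling that model out takes about $\ln n$ plays of higher-level actions, which carry a risk of their own.

### 4.1 Upper and Lower Bounds

The upper bounds do not require regularity.

**Proposition 3.** *Every finite problem satisfies the following.*

1. *If $k\ge1$ and no deceptive flag has depth $k-1$, then $R(T)=O(L_k)$.*
2. *If no deceptive flag of depth $k$ has $|G_k|=1$, then $R(T)=O(\sqrt{L_k})$.*
3. *If there is no deceptive flag, then $R(T)=O(1)$.*

**Proposition 4.** *Suppose that all models are regular. A deceptive flag of depth $k$ implies $R(T)=\Omega(\sqrt{L_k})$. If it has $|G_k|=1$, then $R(T)=\Omega(L_k)$.*

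A deceptive flag of depth $0$ cannot be a singleton, because every model has an optimal action. Propositions 1, 3 and 4 therefore combine into a classification.

**Theorem 4.** *Suppose that all models are regular and no action is optimal for all of them. If there is no deceptive flag, then $R(T)=\Theta(1)$. Otherwise, with $k$ the least depth of a deceptive flag,*
$$R(T)=\begin{cases}\Theta(L_k)&\text{if some deceptive flag of depth $k$ has }|G_k|=1,\\ \Theta(\sqrt{L_k})&\text{otherwise.}\end{cases}$$

### 4.2 The Possible Rates

For classical models the hierarchy collapses.

**Corollary 2.** *If all models are single-valued, then $R(T)$ is $0$, $\Theta(1)$ or $\Theta(\ln T)$.*

For robust models, each additional hypothesis permits two more rates.

**Theorem 5.** *Let $n\ge2$. The rates of finite problems with at most $n$ models, all regular, are exactly*
$$\sqrt{L_0},\quad L_1,\quad\sqrt{L_1},\quad\dots,\quad\sqrt{L_{n-2}},\quad L_{n-1},\quad1,\quad0.$$
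*Each is attained by a Bernoulli bandit whose models give an interval for the mean of each arm.*

## A Basic Propositions

**Proof of Proposition 1.** Nature can make the expected regret of any round nonnegative by choosing a reward-minimizing distribution. Hence $R\ge0$, and dropping the last round of an algorithm cannot increase its worst-case regret. Running two algorithms in succession gives subadditivity. The bound $O(\sqrt T)$ is Proposition 3(2) with $k=0$.

An action optimal for all models gives zero regret. If there is none, then in a single round some action has probability at least $1/|\mathcal A|$, and it is suboptimal for some model. So $R(1)>0$. ∎

**Proof of Theorem 1.** Rescale so that $\psi(n)\le\sqrt n$. Let $\mathcal O=\{0,1,\star\}$, with rewards $0,1,\frac12$. Describe a distribution by the pair $(p,d)$, where $p$ is the probability of $\star$ and $\frac12-d$ is the mean reward. Thus $(0,0)$ is a fair coin. Let $K$ be the closed convex hull of the points
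$$(p_n,d_n)=\Big(\frac1{16n},\frac{\psi(n)}{16n}\Big),\qquad n\ge1.$$
For $i\in\{1,2\}$, put $M_i(i)=\{(0,0)\}$ and $M_i(3-i)=K$. Both models have value $\frac12$.

Monotonicity and subadditivity give $\psi(n)\le(1+n/T)\psi(T)$. Hence $d\le\psi(T)(p+1/T)$ throughout $K$. Play action 1 until $\star$ appears, and action 2 afterwards. Under $M_1$ the regret is zero. Under $M_2$, the values of $p$ used for action 1 have expected sum at most 1, so the regret is at most $2\psi(T)$.

Conversely, run any algorithm against two fair coins. Some action is played at least $T/2$ times in expectation. Change its distribution to $(p_T,d_T)$. The symbol $\star$ then appears with probability at most $1/16$. Conditional on not being $\star$, an outcome has KL divergence at most $4/(225T)$ from a fair coin. By coupling and Pinsker's inequality, the law of the history moves by at most $1/16+\sqrt{2/225}<1/4$ in total variation. The regret is therefore at least $d_T\,T/4=\psi(T)/64$. ∎

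**Proof of Proposition 2.** Let $\mu_a$ be the distributions in the assumption. Take the belief
$$\overline M(a)(o)=\mu_a(o)\big(1-\varepsilon(r(a,o)-r_a(\mu_a))\big).$$
It is within Hellinger distance $\varepsilon$ of $M(a)$ and has mean reward at most $v_M-c\varepsilon$. A point mass $\xi$ on $M$ gives the lower bound.

For the upper bound we use inverse gap weighting [1]. Given $\overline M$, let $\Delta(a)=v_{\overline M}-f^{\overline M}(a)$ and $p(a)=1/(s+\Delta(a)/\varepsilon)$, where $s\in[1,|\mathcal A|]$ normalizes $p$. Then $\mathbb E_p\Delta\le|\mathcal A|\varepsilon$. Let $a$ be optimal for a model $N$, and put $D=D_H(\overline M(a)\to N(a))$. Then
$$v_N-\mathbb E_pf^{\overline M}\le\sqrt2D-\Delta(a)+|\mathcal A|\varepsilon\le p(a)D^2/\varepsilon+2|\mathcal A|\varepsilon,$$
because $\sqrt2D\le p(a)D^2/\varepsilon+\varepsilon/(2p(a))$. Averaging over a feasible $\xi$ gives at most $(2|\mathcal A|+1)\varepsilon$. ∎

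## B Posterior Lemmas

We use $|r_a(\mu)-r_a(\nu)|\le\sqrt2D_H(\mu,\nu)$ and $\mathrm{KL}\ge2D_H^2$. For $h=D_H(\mu,\nu)$ and $F\subseteq\mathcal O$, we also have
$$\sum_{o\in F}|\nu(o)-\mu(o)|\le3h\sqrt{\mu(F)}+2h^2.\tag{1}$$
This follows from $|\nu-\mu|\le2\sqrt\mu\,|\sqrt\nu-\sqrt\mu|+(\sqrt\nu-\sqrt\mu)^2$ and Cauchy–Schwarz.

Following [14, 16], we prove upper bounds against a prior. There are finitely many deterministic $T$-round algorithms, and randomized algorithms are equivalent to mixtures of them. By the minimax theorem, it suffices to bound the optimal Bayesian regret uniformly over finitely supported priors on pairs $(M,\theta)$ with $\theta\models M$.

Fix such a prior. In a given round, let $w$ be the posterior on $\mathcal H$ and $a$ the action played. Let $\mu_N$ be the law of the next observation given the history, the action and the model $N$. By convexity, $\mu_N\in N(a)$. If $w(N)=0$, choose $\mu_N\in N(a)$ arbitrarily. Define
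$$\mu=\sum_Nw(N)\mu_N,\qquad d_N=D_H(\mu_N,\mu),\qquad J=\sum_Nw(N)d_N^2,$$
$$g=\sum_Nw(N)\big(v_N-r_a(\mu_N)\big).$$
We suppress the time index. The Bayesian regret is $\mathbb E\sum_tg$, and $g\le1$.

**Lemma 1.** *For every algorithm, model $N$ and $\delta>0$,*
$$\mathbb E\sum_tJ\le\tfrac12\ln|\mathcal H|,\qquad \mathbb E\sum_td_N^2\,\mathbf 1_{w(N)\ge\delta}\le8\ln(1+1/\delta),$$
$$\mathbb E\sum_t\mu\big(\mathcal O\setminus\operatorname{supp}N(a)\big)\mathbf 1_{w(N)>0}\le1.$$

*Proof.* The entropy of $w$ drops in expectation by $\sum_Nw(N)\mathrm{KL}(\mu_N\|\mu)\ge2J$. This gives the first bound.

Put $s=w(N)/(w(N)+\delta)$. By Bayes' rule, $\ln(w(N)+\delta)$ drops in expectation by $\mathrm{KL}(\mu\,\|\,(1-s)\mu+s\mu_N)\ge0$. For $x,y\ge0$,
$$\big|\sqrt{(1-s)x+sy}-\sqrt x\big|\ge\tfrac s2\big|\sqrt y-\sqrt x\big|.$$
So the drop is at least $d_N^2/8$ when $w(N)\ge\delta$. The range of $\ln(w(N)+\delta)$ has length $\ln(1+1/\delta)$, which gives the second bound.

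An observation outside $\operatorname{supp}N(a)$ sets $w(N)$ to zero permanently. This gives the third. ∎

Fix $\gamma\in(0,1)$ with two properties. First, distinct values $v_N$ differ by at least $3\gamma$. Second, whenever a flag has $X_j(a)=\varnothing$, every $x\in\Delta\mathcal O$ satisfies
$$\max\Big\{r_a(x)-v(G_0),\ \max_{N\in G_j}D_H(x\to N(a)),\ \max_{N\in G_0}x\big(\mathcal O\setminus\operatorname{supp}N(a)\big)\Big\}\ge\gamma.\tag{2}$$
Such a $\gamma$ exists by compactness: the left side is continuous and positive, and there are finitely many triples $(G_0,G_j,a)$.

Let $\kappa=\gamma/|\mathcal H|$. The *leader* $M$ of a round is a model of largest value among those with $w(M)\ge\kappa$. Write $v=v_M$. Call the round *$\delta$-informative* if at least one of the following holds:

- Some $N$ with $w(N)\ge\delta$ has $d_N\ge\gamma$.
- Some $N$ with $w(N)>0$ has $\mu(\mathcal O\setminus\operatorname{supp}N(a))\ge\gamma$.

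**Lemma 2.** *Let $0<\delta\le\kappa$.*

*(a) The expected number of $\delta$-informative rounds is at most $C\ln(1+1/\delta)$.*

*(b) Suppose that a flag has $v(G_0)=v$, with $w>0$ on $G_0$ and $w\ge\delta$ on $G_j$. If $X_j(a)=\varnothing$, then $g\le0$ or the round is $\delta$-informative.*

*(c) The same conclusion holds if $a$ is optimal for some $N$ with $v_N>v$ and $w(N)\ge\delta$.*

*(d) If $a$ is optimal for every $N$ with $v_N\ge v$ and $w(N)\ge\delta$, then $g\le|\mathcal H|\delta+CJ$.*

*Proof.* Part (a) follows from Lemma 1.

Models of value above $v$ have total weight at most $\gamma$. Hence $g\le0$ whenever $r_a(\mu)\ge v+\gamma$. Part (b) now follows from (2) with $x=\mu$. In (c), either $d_N\ge\gamma$, or $r_a(\mu)\ge v_N-\sqrt2\gamma\ge v+\gamma$.

In (d), models of value at least $v$ contribute at most $|\mathcal H|\delta$ to $g$. Since $r_a(\mu_M)\ge v$, a model of smaller value has
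$$v_N-r_a(\mu_N)\le-\gamma+\sqrt2(d_M+d_N)\le(d_M^2+d_N^2)/\gamma.$$
Average over $w$ and use $d_M^2\le J/\kappa$. ∎

## C The Polytopal Gap

We use Hoffman's bound [8]: for a feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the point's largest violation. The constant depends only on the system.

**Proof of Theorem 2.** Suppose first that $G$ and $w$ exist. Choose matched tuples $(\nu_{a,N})_N$ whose $w$-average reward is at most $v(G)-\Delta$, with $\Delta>0$. Choose $x_a\in X_G(a)$ with support $F_a$. For $\varepsilon\le\frac12$, let $\theta_N\models N$ answer $a$ with $(1-\varepsilon)x_a+\varepsilon\nu_{a,N}$.

These answers agree outside $F_a$ and are bounded below on $F_a$. Their KL divergences are therefore $O(\varepsilon^2)$, and the laws of the history are within $C\varepsilon\sqrt T$ in total variation. The regret under $\theta_N$ is at least
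$$\varepsilon\,\mathbb E_{\theta_N}\sum_t\big(v(G)-r_{a_t}(\nu_{a_t,N})\big).$$
Replace all these expectations by the expectation under one fixed $\theta_{N'}$, and average over $w$. The result is at least $\varepsilon T(\Delta-2C\varepsilon\sqrt T)$. Taking $\varepsilon=c/\sqrt T$ gives $R(T)=\Omega(\sqrt T)$, which matches Proposition 1.

Now suppose that no such pair exists, and use the notation of Appendix B. Let $\delta=\min(\kappa,1/T)$. In each round put
$$G=\{N:v_N\ge v,\ w(N)\ge\delta\},\qquad h=\max\{d_N:w(N)\ge\delta\}.$$
If $G$ is not confusable, play an action with $X_G(a)=\varnothing$. By Lemma 2(a,b), these rounds contribute $O(\ln T)$.

If $G$ is confusable, our assumption provides an action for which every matched tuple has $\sum_{N\in G}w(N)(v-r_a(\nu_N))\le0$. Play it, and let
$$m=\max_{N\in G}\sum_{o\notin F_a}|\mu_N(o)-\mu(o)|.$$
The matched tuples form a nonempty polytope that does not depend on $w$. By Hoffman's bound, $(\mu_N)_{N\in G}$ is within $Cm$ of it. Hence
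$$\sum_{N\in G}w(N)\big(v-r_a(\mu_N)\big)\le Cm.$$
Since $m\le Ch$ and $w(G)\ge\kappa$, this also gives $r_a(\mu)\ge v-Ch$. A model outside $G$ with weight at least $\delta$ has value below $v$, so it satisfies $v_N-r_a(\mu_N)\le Ch-\gamma\le C'h^2$. The remaining models have weight below $\delta$. Thus
$$g\le C(m+h^2+\delta).$$

Assume $g>0$. All members of $G$ have value $v$, so every model of larger value has weight below $\delta$. Therefore $r_a(\mu)\le v+|\mathcal H|\delta$. Also, $\mu$ is within $Ch$ of $N(a)$ for each $N\in G$. Hoffman's bound for $X_G(a)$ now gives
$$\mu(\mathcal O\setminus F_a)\le C(h+\delta).$$
By (1), $m\le C(h^{3/2}+\delta)$, and so $g\le C(h^{3/2}+\delta)$. Finally, Hölder's inequality and Lemma 1 give
$$\mathbb E\sum_th^{3/2}\le T^{1/4}\Big(\mathbb E\sum_th^2\Big)^{3/4}=O(T^{1/4}\ln^{3/4}T).\qquad∎$$

## D Definitions for the Unit Fraction Problems

Write $k$ in binary as $1b_1\cdots b_m$. Put $e_0=1$ and $e_\ell=2e_{\ell-1}+b_\ell$, so that $e_m=k$.

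Models are indexed by $(\sigma,\tau)\in\{\pm1\}^2$ and actions by $(i,j)\in\{\pm1\}^2$. There are $m+3$ *channels*, named $\mathsf B,\mathsf G,0,\dots,m$. An observation is either a blank, or a channel together with a sign $s\in\{\pm1\}$. The reward is $(1+is)/2$ on channel $\mathsf B$, is $(1+s)/2$ on channel $\mathsf G$, and is $\frac12$ otherwise.

The *mass* of a channel is the total probability of its two outcomes. Its *bias* is the probability of the positive outcome minus that of the negative one. The polytope $M_{\sigma,\tau}(i,j)$ is defined by these constraints:

- $\operatorname{bias}(\mathsf B)=\sigma\operatorname{mass}(\mathsf G)$. For $k=4$, require $\operatorname{bias}(\mathsf B)=0$ instead.
- $\operatorname{bias}(\mathsf G)=0$ if $j=\tau$, and $\operatorname{bias}(\mathsf G)\ge-\operatorname{mass}(0)$ if $j\ne\tau$.
- For $1\le\ell\le m$, $\operatorname{bias}(\ell)$ equals $\sigma\operatorname{mass}(\ell-1)$ if $b_\ell=1$, and $\tau\operatorname{mass}(\ell-1)$ if $b_\ell=0$.

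The expected reward is $\frac12(1+i\operatorname{bias}(\mathsf B)+\operatorname{bias}(\mathsf G))$. Nature may always output the blank, and the action $(\sigma,\tau)$ guarantees $\frac12$. Every model therefore has value $\frac12$.

## E Unit Fraction Theorem

Theorem 3 follows from the next two lemmas.

**Lemma 3.** *The problem of Appendix D has $R(T)=\Omega(T^{1/k})$.*

*Proof.* Put $\zeta=1/264$. We choose a large constant $\Lambda$ and then a large integer $E$. By monotonicity, it suffices to consider $T=En^k$ for positive integers $n$. Draw $(\sigma,\tau)$ uniformly. Our environment uses private randomness, so it is a mixture of consistent environments.

Let $c_0=1$ and $c_\ell=\Lambda c_{\ell-1}^2$. While nature is *active*, it uses
$$\operatorname{mass}(\mathsf B)=\tfrac12,\qquad\operatorname{mass}(\mathsf G)=\frac{32n^2}T,\qquad\operatorname{mass}(\ell)=\frac{c_\ell n^{e_\ell}}T,$$
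with $\operatorname{bias}(\mathsf G)=-n/T$ when $j\ne\tau$. The model determines the other biases. For large $\Lambda$ and $E$, the masses sum to at most 1, and each bias is at most half the corresponding mass in absolute value.

The KL divergence between two such distributions is at most their $\chi^2$ divergence. This is at most twice the sum, over channels, of the squared difference of biases divided by the mass. Moreover,
$$\frac{\operatorname{mass}(\ell-1)^2}{\operatorname{mass}(\ell)}=\frac{n^{-b_\ell}}{\Lambda T}.$$
Changing $\tau$ therefore gives a divergence per round of at most
$$\frac1{16T}+\frac{8m}{\Lambda T}\le\frac1{8T}.\tag{3}$$
For $k\ge5$, changing $\sigma$ gives at most
$$\frac{8m}{\Lambda nT}+16\Big(\frac{32n^2}{T}\Big)^2\le\frac{\zeta^2}{nT}.\tag{4}$$
For $k=4$, changing $\sigma$ has no effect.

Divide time into $n$ epochs of length $T/n$. Given $\tau$ and the earlier history, let $P_\pm$ be the law of the history of an active epoch when $\sigma=\pm1$. By (4) and Pinsker's inequality, these laws are within $\zeta/n$ in total variation. After an epoch with history $y$, nature remains active with probability
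$$\min\big(P_+(y),P_-(y)\big)/P_\sigma(y).$$
Otherwise it outputs blanks forever. The probability that it ever stops is at most $\zeta$. By induction over epochs, $\sigma$ is uniform at the start of each epoch, conditional on $\tau$, the history and nature being active.

Twice the expected regret of an active round is
$$\frac nT\mathbf 1_{j\ne\tau}-\frac{32n^2}T\,i\sigma,$$
where the second term is absent for $k=4$. In one epoch, the expected sum of $i\sigma$ is at most $(T/n)(\zeta/n)$. So the second term reduces the total by at most $32\zeta n$.

If nature never stopped, (3) would bound the total variation between $\tau=1$ and $\tau=-1$ by $1/4$. Each round would then have $j\ne\tau$ with probability at least $3/8$. By coupling, each round of the actual process is active and has $j\ne\tau$ with probability at least $3/8-\zeta$. Twice the regret is therefore at least $(3/8-33\zeta)n=n/4$. ∎

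**Lemma 4.** *The problem of Appendix D has $R(T)=O(T^{1/k})$.*

*Proof.* Let $n=T^{1/k}$, and assume $n\ge2$. We use the notation of Appendix B. Let $z$ be the posterior mean of $\sigma$, and $z'$ its value after the next observation. Play $i$ with $iz=|z|$, and $j$ such that the posterior probability $p$ of $\tau\ne j$ is at most $\frac12$.

Put $\varphi(z)=\sqrt{z^2+n^{-2}}$, and define
$$K=\mathbb E_\mu[\varphi(z')]-\varphi(z),\qquad K'=\mathbb E_\mu|z'|-|z|.$$
Since $z$ is a martingale, both are nonnegative. By telescoping, each has expected sum at most 1.

Let $\nu$ be the law of the observation given $\tau\ne j$, and let $-u$ be its bias on $\mathsf G$. If $p=0$, take $\nu=\mu$. Put $h=D_H(\nu,\mu)$. Convexity gives $ph^2\le J$. Let $\beta$ be the bias of $\mathsf B$ under $\mu$, and let $x_{\mathsf G},x_0,\dots,x_m$ be the masses under $\mu$.

We have $2g=pu-i\beta$. For $k\ge5$, the first constraint gives $\beta=\sum_{o\in\mathsf G}\mu(o)z'(o)$. Hence $K'=\mathbb E_\mu[|z'|-iz']\ge|\beta|-i\beta$. This inequality is trivial for $k=4$, where $\beta=0$. Thus
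$$2g\le K'+pu-|\beta|.$$
We claim that, with $\lambda=1000$,
$$pu-|\beta|\le\lambda n(J+K)+4n^{1-k}.\tag{5}$$
Summing (5) and using Lemma 1 proves the lemma.

To prove (5), assume that $pu-|\beta|>\lambda n(J+K)$. Then $u>0$ and
$$h^2<\frac u{\lambda n},\qquad K<\frac u{\lambda n}.\tag{6}$$
It suffices to show $u\le4n^{1-k}$.

*Step 1: if $k\ge5$, then $|z|\le1/n$.* The biases of $\nu$ and $\mu$ on $\mathsf G$ differ by $(1-p)u\ge u/2$. By (1) and (6), $u\le12h\sqrt{x_{\mathsf G}}$, so $pu\le12\sqrt{Jx_{\mathsf G}}$. Applying (1) to each $\mu_N$ gives
$$|\beta-zx_{\mathsf G}|\le\sum_Nw(N)\,|\mu_N(\mathsf G)-x_{\mathsf G}|\le3\sqrt{Jx_{\mathsf G}}+2J.$$
If $|z|>1/n$, it would follow that
$$pu-|\beta|\le15\sqrt{Jx_{\mathsf G}}+2J-x_{\mathsf G}/n\le(57n+2)J,$$
contrary to our assumption.

*Step 2: $x_\ell\ge u/4$ for every $\ell$.* Channel 0 has mass at least $u$ under $\nu$. Hence $\sqrt{x_0}\ge\sqrt u-\sqrt2h\ge\sqrt u/2$. Every model satisfies $\operatorname{mass}(\ell)\ge|\operatorname{bias}(\ell)|=\operatorname{mass}(\ell-1)$, so $x_\ell\ge x_0$.

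*Step 3: for $1\le\ell\le m$,*
$$x_\ell\ge4n^{1+b_\ell}x_{\ell-1}^2/u.\tag{7}$$

Suppose $b_\ell=0$. Write $\mu=p\nu+(1-p)\nu'$, where $\nu'$ is the law given $\tau=j$. The laws $\nu$ and $\nu'$ have biases of opposite sign on channel $\ell$. So the biases of $\nu$ and $\mu$ there differ by
$$(1-p)\big(\operatorname{mass}_\nu(\ell-1)+\operatorname{mass}_{\nu'}(\ell-1)\big)\ge x_{\ell-1}.$$
By (6) and Step 2, $2h^2\le x_{\ell-1}/2$. Then (1) gives $x_{\ell-1}^2\le36h^2x_\ell$, and (6) gives (7).

Suppose $b_\ell=1$, so that $k\ge5$. Write $s(o)$ for the sign of an outcome. By Step 1,
$$\sum_{o\in\text{channel }\ell}s(o)\mu(o)\big(z'(o)-z\big)=\sum_Nw(N)(1-\sigma_Nz)\operatorname{mass}_{\mu_N}(\ell-1)\ge\frac{x_{\ell-1}}2.$$
On $[-2/n,2/n]$ we have $\varphi''\ge n/12$. For every real $y$, this implies
$$\varphi(z+y)-\varphi(z)-\varphi'(z)y\ge\frac{y^2}{24(1/n+|y|)}.$$
The right side is convex and increasing in $|y|$. Jensen's inequality on channel $\ell$ yields
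$$K\ge\frac{x_{\ell-1}^2}{96(x_\ell/n+x_{\ell-1})}.$$
By (6) and Step 2, $96K\le x_{\ell-1}/2$. Hence $x_{\ell-1}^2\le192Kx_\ell/n$, and (6) again gives (7).

To finish, put $y_\ell=4nx_\ell/u$. Step 2 gives $y_0\ge n$, and (7) gives $y_\ell\ge n^{b_\ell}y_{\ell-1}^2$. Thus $y_m\ge n^k$. Since $x_m\le1$, we obtain $u\le4n^{1-k}$. ∎

## F Upper Bounds from Flags

**Proof of Proposition 3.** We use the notation of Appendix B. Put
$$\delta_j=\min(\kappa,L_j^{-2}),\qquad G_j=\{N:v_N\ge v,\ w(N)\ge\delta_j\}.$$
These sets are nested and contain the leader $M$. By Lemma 2(a), the expected number of $\delta_j$-informative rounds is at most $CL_{j+1}$. All constants in this proof are independent of $j$ and $k$ until the final bounds are stated.

Call an action *safe* if it has level $j<k$ and is optimal for every model in $G_j$. By Lemma 2(d), playing it gives $g\le|\mathcal H|\delta_j+CJ$. The expected number of rounds in which a level-$j$ action is played and $g>0$ is at most $CL_j$. This is trivial for $j=0$, and follows from Lemma 2(b) for $j\ge1$. By Lemma 1, safe actions contribute at most
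$$C\Big(1+\sum_{j<k}\frac1{L_j}\Big)\tag{8}$$
to the regret.

*Part 1.* The flag $(G_0,\dots,G_{k-1})$ is not deceptive. So there is a safe action or an action of infinite level. Play one. By Lemma 2(b), rounds of the second kind contribute at most $CL_k$.

*Part 3.* Use the strategy of Part 1 with the least $k\ge1$ for which $L_k=1$. For $j+1<k$ we have $L_j=e^{L_{j+1}}\ge2L_{j+1}$. The sum in (8) is therefore at most 2.

*Part 2.* If some $N$ has $v_N>v$ and $w(N)\ge\delta_k$, play an optimal action of $N$. By Lemma 2(c), these rounds contribute $O(L_{k+1})=O(\sqrt{L_k})$.

Otherwise, consider the flag $(G_0,\dots,G_{k-1},\{M\})$, which is just $(\{M\})$ when $k=0$. It is not deceptive, so we can play an action of one of three kinds.

- A safe action. These are covered by (8).
- An action of infinite level. These contribute $O(1)$, by Lemma 2(b) with $\delta=\kappa$.
- An action of level $k$ that is optimal for $M$.

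For the third kind, $\sum_Nw(N)v_N\le v+|\mathcal H|\delta_k$ and $r_a(\mu)\ge v-\sqrt2d_M$. Hence
$$g\le|\mathcal H|\delta_k+\sqrt{2J/\kappa}.$$
As before, the expected number of these rounds with $g>0$ is at most $CL_k$. By Cauchy–Schwarz and Lemma 1, they contribute $O(\sqrt{L_k})$. ∎

## G Lower Bounds from Flags

**Proof of Proposition 4.** We iterate a change of measure in the style of Lai and Robbins [12].

Let $v=v(G_0)$. Every model in $G_k$ has value $v$, since all the sets $X_k(a)$ are nonempty. For each action choose $x_a\in X_{\ell(a)}(a)$, and a model $N_a\in G_{\ell(a)}$ for which $a$ is suboptimal. There are $\Delta>0$ and $y_a\in N_a(a)$ with
$$\operatorname{supp}y_a\subseteq\operatorname{supp}x_a,\qquad r_a(y_a)\le v_{N_a}-\Delta.$$
Indeed, take $y_a=x_a$ if $r_a(x_a)<v_{N_a}$, and use regularity otherwise. If $|G_k|=1$, replace $x_a$ by $y_a$ for all level-$k$ actions. This keeps $x_a\in X_k(a)$.

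For $N\in G_0$ and each action $b$, choose $z_{N,b}\in N(b)$ with support $\operatorname{supp}N(b)$. This support contains that of $x_b$. Let $p\in(0,\frac12]$ be a lower bound on all nonzero coordinates of the $x_b$ and $z_{N,b}$. Put $q=1/(2|\mathcal A|)$.

Fix an algorithm with worst-case regret $\rho$. Let $P$ be the law of the history when every action $b$ is answered by $x_b$. Let $n_j$ count the plays of actions of level at least $j$, so that $n_0=T$ and $n_{k+1}=0$. Let $E(a,n,m)$ be the event that $a$ is played at least $n$ times and $n_{\ell(a)+1}\le m$. We claim that, with $c=\Delta q^2\sqrt p/4$,
$$\rho+m<c\,p^m\sqrt n\quad\Longrightarrow\quad P\big(E(a,n,m)\big)\le q.\tag{9}$$

Write $E=E(a,n,m)$, and suppose $P(E)>q$. Put $\varepsilon=\frac q2\sqrt{p/n}$. Obtain $P'$ from $P$ by answering the first $n$ plays of $a$ with $(1-\varepsilon)x_a+\varepsilon y_a$. Then $\mathrm{KL}(P'\|P)\le n\varepsilon^2/p$, so Pinsker's inequality gives $P'(E)\ge q/2$.

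Next obtain $Q$ from $P'$ by changing the answers to actions $b$ of level above $\ell(a)$. The first $m$ such plays receive $z_{N_a,b}$. Later ones receive a reward-minimizing element of $N_a(b)$. This environment is consistent with $N_a$, and $Q(E)\ge p^mP'(E)$.

Under $Q$, each of the first $n$ plays of $a$ has conditional expected regret at least $\varepsilon\Delta$. At most $m$ rounds have negative conditional expected regret, and it is always at least $-1$. Thus
$$\rho\ge n\varepsilon\Delta\,p^mq/2-m=c\,p^m\sqrt n-m,$$
which proves (9).

We may assume that $\rho\le L_k$ and that $T$ is large. Define
$$m_0=T-1,\qquad m_{j+1}=\Big\lfloor\frac{\ln m_j}{4\ln(1/p)}\Big\rfloor\ \ (j<k),\qquad m_{k+1}=0.$$
Then $m_j=\Theta(L_j)$ for $j\le k$. For an action of level $j$, put $E_a=E(a,\lceil qm_j\rceil,m_{j+1})$. If $j<k$, then (9) gives $P(E_a)\le q$, because $c\sqrt q\,m_j^{1/4}>L_k+m_{j+1}$.

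Suppose that $n_j>m_j$ and $n_{j+1}\le m_{j+1}$. More than $m_j/2$ plays then have level $j$, so $E_a$ occurs for some action of level $j$. By induction, if no $E_a$ of level below $j$ occurs, then $n_j>m_j$.

If $\rho<c\sqrt{qm_k}$, then (9) also applies at level $k$. With probability at least $\frac12$ no $E_a$ occurs, which gives the contradiction $n_{k+1}>0$. Hence $\rho=\Omega(\sqrt{L_k})$.

In any case, $P(n_k>m_k)\ge\frac12$. The environment defining $P$ is consistent with every model in $G_k$, and all its rounds have nonnegative expected regret. If $|G_k|=1$, each level-$k$ play has expected regret at least $\Delta$. Then $\rho\ge\Delta m_k/2=\Omega(L_k)$. ∎

## H The Possible Rates

**Proof of Corollary 2.** Single-valued models are regular. Suppose that a deceptive flag exists, and take $M\in G_k$. Among the optimal actions of $M$, choose $a$ of largest level. Choose $N\in G_{\ell(a)}$ for which $a$ is suboptimal.

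Then $N$ agrees with $M$ on every optimal action of $M$, and $v_N>v_M$. In particular $N\notin G_k$, so the depth is not 0. Also, $\operatorname{supp}M(b)\subseteq\operatorname{supp}N(b)$ for all $b$, because $X_k(b)\neq\varnothing$.

The flag $(\{M,N\},\{M\})$ is therefore deceptive. Its level-0 actions are suboptimal for $N$, and its level-1 actions are suboptimal for $M$. Theorem 4 gives $\Theta(\ln T)$. If there is no deceptive flag, the rate is $0$ or $\Theta(1)$. ∎

**Proof of Theorem 5.** Deleting a repeated set from a deceptive flag leaves it deceptive. A deceptive flag of least depth therefore has $k+|G_k|\le n$. By Theorem 4, only the listed rates are possible.

One model gives rate 0. Two models with arm means $(\frac34,\frac14)$ and $(\frac14,\frac34)$ have no deceptive flag and give rate 1.

*Rate $L_k$, for $k\ge1$.* Take models $N_0,\dots,N_k$ and arms $0,\dots,k$. The allowed means of an arm $j<k$, and of arm $k$, are
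$$N_i(j)=\begin{cases}\{1/4\}&i<j\\ [1/4,1/2]&i=j\\ \{1/2\}&i>j,\end{cases}\qquad N_i(k)=\begin{cases}\{3/4\}&i=0\\ \{1/2\}&0<i<k\\ \{1/4\}&i=k.\end{cases}$$
In the flag $G_j=\{N_j,\dots,N_k\}$, arm $j$ has level $j$ and is suboptimal for $N_j$. So this flag is deceptive, and it ends in a singleton.

Now consider any deceptive flag. Arm $k$ is suboptimal only for $N_k$, and $N_k(k)$ is disjoint from the other sets $N_i(k)$. Hence $G_{\ell(k)}=\{N_k\}$, and every set of the flag contains $N_k$.

For $j<k$, it follows that $G_{\ell(j)}$ contains no $N_i$ with $i<j$. It must contain a model for which arm $j$ is suboptimal, so it contains $N_j$. The sets $G_{\ell(0)},\dots,G_{\ell(k)}$ are therefore distinct, and the depth is at least $k$. Theorem 4 gives $\Theta(L_k)$ with $k+1$ models. Example 2 is the case $k=2$.

*Rate $\sqrt{L_k}$, for $k\ge0$.* Replace $N_k$ by two copies $N^+$ and $N^-$, and add arms $+$ and $-$ with
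$$N^\pm(\pm)=\{1/2\},\qquad N^\pm(\mp)=[1/4,1/2],\qquad N_i(\pm)=\{1/8\}\quad(i<k).$$
For $k=0$, keep only these two models and two arms. This is Example 1, and $(\{N^+,N^-\})$ is a deceptive flag of depth 0.

For $k\ge1$, the previous flag remains deceptive with both copies in place of $N_k$. The previous argument also shows that every deceptive flag has depth at least $k$. If the depth equals $k$, it shows that $N_j\in G_j$ for $j<k$ and $G_k\subseteq\{N^+,N^-\}$. Both new arms then have level $k$. Each must be suboptimal for a member of $G_k$, so $|G_k|=2$. Theorem 4 gives $\Theta(\sqrt{L_k})$ with $k+2$ models. ∎
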